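# Kernel Scores Are Asymptotically Minimax for Sample Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Scoring rules pay a forecaster according to a report and one realized outcome. When the report is a list of $m$ points, honest sampling is in general only approximately optimal, so the center should be prepared for any report that earns at least as much in expectation. We measure a rule by the worst error of such a report, over all beliefs, in the mean of a test function. Under this criterion the kernel sample scores of Zawadzki and Lahaie cannot be improved at order $m^{-1/2}$. For every sequence of payment rules on samples, a single kernel is asymptotically at least as accurate, constant included, for all tests at once. The tests may be any countable family of bounded functions, or the continuous functions on a compact metric space. Arbitrary reporting interfaces and estimators gain at most a factor of two. Hence such a class can be elicited at rate $m^{-1/2}$ exactly when it lies, up to additive constants, in a ball of the reproducing kernel Hilbert space of a bounded kernel. The restriction to this rate is essential. We construct a class of events that can be elicited at rate $m^{-1/2}\log m$, while every positive definite kernel score has error at least $1/2$.

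## Introduction

Proper scoring rules make it optimal for a forecaster to state its true distribution (Savage 1971; Gneiting and Raftery 2007). On a large outcome space that distribution may be impossible to write down, although the forecaster can simulate from it. Zawadzki and Lahaie (2015) therefore proposed asking for a sample and paying an empirical kernel score. They showed that $m$ independent draws come within $O(1/m)$ of the best expected score, and that the loss of any report is half its squared maximum mean discrepancy (MMD) from the belief. It follows that any report that scores as well as sampling is accurate to order $m^{-1/2}$ on the unit ball of the kernel's Hilbert space.

This leaves open whether kernels are necessary. The center might care about distribution functions, high-dimensional marginals, or the tests computed by a neural network. It might fit a density to the sample and apply some other score, an alternative whose incentives Zawadzki and Lahaie note are hard to analyze. It might also replace samples by a different interface.

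In this paper we prove a converse to their guarantee. Call a report *competitive* if its expected score is at least that of the honest procedure. For a sequence of mechanisms and a test $f$, let $N(f)$ be the limit superior of $\sqrt m$ times the worst error of a competitive report in the mean of $f$. If reports are samples, then whatever the payments, there is one kernel $K$ with $K(\omega,\omega)\le1$ and

$$\|f\|_K\le N(f)\qquad\text{for every test } f.$$

Here the tests form a countable bounded-function class or a class of continuous functions on a compact metric space. The sample score of $K$ has error at most $\|f\|_K/\sqrt m$ for every $m$, so it matches the given mechanisms on all tests simultaneously. The payments need not be proper or smooth, and those for different $m$ may be unrelated. For arbitrary interfaces the same conclusion holds with $2N(f)$.

The theorem separates elicitation from estimation. An honest sample estimates all parities of $d$ bits to within $O(\sqrt{d/m})$, but the best possible guarantee for a competitive sample is asymptotically $\sqrt{(2^d-1)/m}$. The obstruction is statistical: an agent can always err by nearly this much while its reports and the outcomes have exactly the honest joint distribution. We also show that kernel optimality can fail completely once the target rate is slower by a logarithm.

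Earlier work on sample reports asks which scores have good incentives. Ferro (2014) and Frongillo, Kimpara, and Waggoner (2022) study scores that are proper when the draws are forced to be independent. Wei et al. (2021) obtain approximate truthfulness from divergence estimates that use many reference samples. Aiyer et al. (2026) characterize the evaluation of generative models from many observations of the truth. Steinwart and Ziegel (2021) prove limitations of kernel scores themselves. Quadratic and kernel scores have also been characterized through symmetry of the divergence (Selten 1998; Waghmare and Ziegel 2025). To our knowledge, none of this work derives kernels from an accuracy requirement or proves them optimal among all mechanisms.

Several ideas in the proof come from elsewhere. We pass to a Gaussian limit as in local asymptotic minimax theory (Hájek 1972). We then reduce to an invariant rule, in the spirit of the Hunt–Stein theorem, by the common eigenvector argument of Krein and Rutman (1948). The conclusion was suggested by Kwapień's (1972) characterization of Hilbert space. The optimal constant is a version of the $\gamma_2$ factorization norm, which plays a similar role in differential privacy (Edmonds, Nikolov, and Ullman 2020). The main difficulty in our setting is that the size of the stakes may vary arbitrarily with the belief and with $m$.

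## Background

Let $\Omega$ be a measurable space. A *belief* is any probability measure $P$ on $\Omega$, and $Pf$ is the mean of $f$. We write $\hat P_X$ for the empirical measure of $X=(\omega_1,\dots,\omega_m)$. Throughout, a *test class* $\mathcal F$ is either a countable set of bounded measurable functions, or a set of continuous functions on a compact metric space $\Omega$. Following Gretton et al. (2006), put $\mathrm{MMD}[\mathcal F,P,Q]=\sup_{f\in\mathcal F}|Pf-Qf|$.

**Def. 1 (Mechanism).** *A* mechanism *of size $m$ consists of a set of reports, a payment $S(r,\omega)$, an honest procedure $\sigma$ mapping $\Omega^m$ to reports, and an estimate $Q_r(f)\in\mathbb R$ for each report $r$ and test $f$. It is a* sample rule *if reports are lists $Y\in\Omega^m$, $\sigma$ is the identity, and $Q_Y(f)=\hat P_Yf$.*

We take $S(r,\cdot)$ and $S(\sigma(\cdot),\cdot)$ to be measurable and bounded, with no uniformity in $m$. Write $S(r,P)=\mathbb E_{\omega\sim P}S(r,\omega)$.

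**Def. 2 (Error).** *A report $r$ is* competitive *for $P$ if $S(r,P)\ge\mathbb E_{X\sim P^m}S(\sigma(X),P)$. The* error *of the mechanism on $f$ is*

$$\mathrm{err}(f)=\sup\{|Q_r(f)-Pf| : P\text{ a belief},\ r\text{ competitive for }P\}.$$

If honesty is $\eta$-optimal in expectation, then so is every competitive report. Lower bounds on $\mathrm{err}$ therefore apply to every guarantee of the form "honesty is $\eta$-optimal in expectation, and all $\eta$-optimal reports are accurate," even when $\eta$ depends on the belief.

A *normalized kernel* has the form $K(\omega,\omega')=\langle\phi(\omega),\phi(\omega')\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. Its mean map is $\mu[P]=\int\phi\,dP$. Define

$$\|f\|_K=\inf\{\|h\| : f-\langle h,\phi(\cdot)\rangle\text{ is constant}\},$$

with $\inf\emptyset=\infty$. This is the reproducing kernel Hilbert space norm modulo constants.

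**Def. 3 (Sample score; Zawadzki and Lahaie 2015).** *The* sample score *of a symmetric function $K$ is the sample rule with payment*

$$\hat S_K(Y,\omega)=\frac1m\sum_iK(y_i,\omega)-\frac1{2m^2}\sum_{i,j}K(y_i,y_j).$$

The following is their guarantee, restated in our terms.

**Prop. 1.** *The sample score of a normalized kernel satisfies $\mathrm{err}(f)\le\|f\|_K/\sqrt m$ for all $m$ and $f$.*

*Proof.* We have $\hat S_K(Y,P)=\frac12\|\mu[P]\|^2-\frac12\|\mu[\hat P_Y]-\mu[P]\|^2$. Thus $Y$ is competitive exactly when

$$\|\mu[\hat P_Y]-\mu[P]\|^2\le\tfrac1m\,\mathbb E_P\|\phi-\mu[P]\|^2. \tag{1}$$

The right side is at most $1/m$, and Cauchy–Schwarz finishes the proof. □

## Theory

Fix a mechanism of size $m$ for each $m$ in an infinite set, and let

$$N(f)=\limsup_m\sqrt m\,\mathrm{err}_m(f).$$

Put $\beta=1$ if all of the mechanisms are sample rules, and $\beta=2$ otherwise. We first extract a feature map from their behavior near one belief, and then combine these maps into one kernel.

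### The Local Problem

Fix a belief $P_0$ with finite support $\Omega_0$, finitely many tests $f_j$, and finite numbers $a_j>\beta N(f_j)$. Assume for now that some $f_j$ is nonconstant on $\Omega_0$.

Let $g=(g_1,\dots,g_n)$ be an orthonormal basis in $L^2(P_0)$ for the span of the centered tests, so that $f_j-P_0f_j=\langle c_j,g\rangle$ on $\Omega_0$. The vectors $c_j$ span $\mathbb R^n$, so

$$\|z\|=\max_j|\langle c_j,z\rangle|/a_j$$

is a norm. In this subsection $B(R)$ is its closed ball of radius $R$, $|z|$ is the Euclidean norm, and $Z$ is a standard Gaussian vector.

For $x\in\mathbb R^n$ and $X\in\Omega_0^m$ define

$$P_x=\Big(1+\frac{\langle x,g\rangle}{\sqrt m}\Big)P_0,\qquad y(X)=\frac1{\sqrt m}\sum_ig(\omega_i).$$

We only use $\|x\|=O(\log m)$, so the density of $P_x$ lies in $[\frac12,\frac32]$ for large $m$. Note that

$$\sqrt m\,(P_xf_j-P_{x'}f_j)=\langle c_j,x-x'\rangle,\qquad \sqrt m\,(\hat P_Xf_j-P_xf_j)=\langle c_j,y(X)-x\rangle .$$

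Let $\mathbb E_x$ denote expectation over $X\sim P_x^m$, and set

$$\ell_X(x)=S(\sigma(X),P_x),\qquad V_m(x)=\mathbb E_x\ell_X(x),\qquad G_m(x)=\max_X\ell_X(x).$$

Each $\ell_X$ is affine, $G_m$ is convex, and $V_m$ is the honest agent's expected payment. For large $m$, the choice of the $a_j$ gives the following.

- **(A)** If $\beta=1$ and $\ell_X(x)\ge V_m(x)$, then $\|y(X)-x\|\le1$.
- **(B)** If $\beta=2$ and $\ell_X\ge V_m$ at both $x$ and $x'$, then $\|x-x'\|\le1$.

Fix $u$ with $\|u\|=3$. A report attaining $G_m(x)$ is competitive at $x$. In either case it is therefore not competitive at $x\pm u$. Hence

$$V_m\le G_m,\qquad 2G_m(x)<V_m(x+u)+V_m(x-u), \tag{2}$$

and consequently

$$2G_m(x+u)-G_m(x+2u)\le V_m(x)\le G_m(x). \tag{3}$$

These statements are preserved if all $\ell_X$ are multiplied by a positive constant or shifted by a common affine function.

Write $T_tG=G(\cdot+t)$. Let $G^\circ$ be $G$ minus its $L^2(B(1))$ projection onto the affine functions. Let $J(G)$ be the average of $G$ over $B(20)$, minus $G(0)$. The linear functional $J$ vanishes on affine functions, and $J(G_m)>0$ by (2) and convexity. It measures the stakes near the origin. Our first lemma shows that the stakes cannot change too quickly.

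**Lem. 1.** *There are constants $C_R$ such that, for each $t\in\mathbb R^n$, each $R\ge1$, and all sufficiently large $m$,*

$$\sup_{B(R)}|(T_tG_m)^\circ|\le C_R\,J(T_tG_m).$$

*Proof.* Constants $C$ below depend only on $P_0$, $g$ and the norm. Move the origin to $t$ and subtract a supporting affine function, so that $G_m\ge0=G_m(0)$. Put $M(R)=\max_{B(R)}G_m$. By (2), $M(3)>0$.

For $x\in B(R)$ we have $\ell_X(x)\le M(R)$, while (3) gives $V_m(x)\ge-M(R+6)$. Therefore

$$\mathbb E_x|\ell_X(x)|\le3M(R+6). \tag{4}$$

If $\|x-x'\|\le21$, then $dP_{x'}/dP_x=1+\eta$, where $\eta$ has mean zero under $P_x$ and $|\eta|\le C/\sqrt m$. So the likelihood ratio $\Lambda=dP_{x'}^m/dP_x^m$ satisfies

$$\mathbb E_x\Lambda^4\le C,\qquad \Lambda\le e^{C\sqrt m}. \tag{5}$$

Let $R\ge1$ and $R<\|x'\|\le R+20$. Take $x_1,x_2$ on the ray through $x'$, with norms $R$ and $R-1$. Then $x'=(1+s)x_1-sx_2$ with $0<s\le20$. Since $\ell_X$ is affine and $\ell_X(x')\le M(R+20)$,

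$$\ell_X(x')\le W_1+W_2,\qquad W_i=\min\{21|\ell_X(x_i)|,\ M(R+20)\}.$$

Hölder's inequality and (5) give $\mathbb E_{x'}W_i\le C(\mathbb E_{x_i}W_i^{4/3})^{3/4}$. We also have $\mathbb E_{x'}W_i\le e^{C\sqrt m}\,\mathbb E_{x_i}W_i$. By (4), $V_m(x')$ is at most each of

$$C\,M(R+6)^{3/4}M(R+20)^{1/4}\qquad\text{and}\qquad Ce^{C\sqrt m}M(R+6).$$

Both bounds hold trivially for $x'\in B(R)$. By (2), both therefore bound $M(R+17)$.

Take $R=10k-6$ for $k\ge1$, and let $q_k=\log\big(M(10k+10)/M(10k)\big)$. The two bounds become

$$q_{k+1}\ge3q_k-C_0,\qquad q_k\le C\sqrt m,$$

for a constant $C_0\ge1$. If $q_k>C_0$, the first inequality gives $q_{k+i}\ge2^i$. For large $m$ this contradicts the second at $i=\lceil\log_2m\rceil$. Hence $q_k\le C_0$ for each fixed $k$ and large $m$, and so $M(R)\le e^{C_0R}M(10)$.

Finally, for $x\in B(10)$, convexity bounds $G_m(x)$ by its average over $x+B(10)$. Thus $M(10)\le2^nJ(G_m)$. The affine projection of $G_m$ is at most $CR\,M(1)$ in absolute value on $B(R)$, and the lemma follows. □

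We next describe the possible limits of $(G_m,V_m)$. Let $w$ be a bounded, compactly supported probability density. In the *Gaussian model* we draw $x\sim w$, observe $y=x+Z$, and form the posterior mean $\bar x(y)$.

Let $\xi$ be a continuous, compactly supported probability density with mean zero, and put $V_\xi(x)=\int V(x+z)\xi(z)\,dz$. Set $b=2-\beta$. For a closed cube $A$, call $(w,\xi,A)$ *admissible* if

$$\|z+b(\bar x(y)-y)\|>1\qquad\text{for all }z\in\operatorname{supp}\xi,\ y\in A.$$

Let $\mathcal C$ be the set of pairs $(G,V)\in C(\mathbb R^n)\times L^\infty_{\rm loc}(\mathbb R^n)$ with the following properties.

- **(C1)** $G$ is convex, and almost everywhere $V\le G$ and $2G\le T_uV+T_{-u}V$.
- **(C2)** $\sup_{B(R)}|(T_tG)^\circ|\le C_RJ(T_tG)$ for all $t$ and all $R\ge1$.
- **(C3)** For every admissible triple, in the Gaussian model,
$$\mathbb E\,V(x)\le\mathbb E\big[\mathbb I[y\in A]\,V_\xi(\bar x(y))+\mathbb I[y\notin A]\,G(\bar x(y))\big].$$

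We give $G$ the topology of locally uniform convergence, and $V$ the weak-\* topology on each ball. Then $\mathcal C$ is a closed convex cone. It is preserved by translations and by adding the same affine function to $G$ and $V$.

**Lem. 2.** *The set $\mathcal B=\{(G,V)\in\mathcal C: G=G^\circ,\ J(G)=1\}$ is nonempty, convex and compact.*

*Proof.* By (C2) the functions $G$ in $\mathcal B$ are locally uniformly bounded. Being convex, they are also locally equicontinuous. By (C1), as in (3), the functions $V$ are locally uniformly bounded. Compactness follows from the Arzelà–Ascoli and Banach–Alaoglu theorems.

To find an element, normalize so that $G_m=G_m^\circ$ and $J(G_m)=1$. By Lem. 1 and (3), a subsequence of $(G_m,V_m)$ converges to some $(G,V)$. The limit satisfies (C1) by (2), and (C2) by Lem. 1.

For (C3), fix an admissible triple. Draw $x\sim w$ and $X\sim P_x^m$, and let $\bar x_m=\mathbb E[x\mid X]$. Since $\ell_X$ is affine,

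$$\mathbb E\,V_m(x)=\mathbb E\,\ell_X(x)=\mathbb E\,\ell_X(\bar x_m). \tag{6}$$

By the central limit theorem, $y(X)$ converges in law to the observation $y$ of the Gaussian model. Uniformly for $x$ in the support of $w$,

$$\log\frac{dP_x^m}{dP_0^m}(X)=\langle x,y(X)\rangle-\frac12x^\top\Big(\frac1m\sum_ig(\omega_i)g(\omega_i)^\top\Big)x+O(m^{-1/2}).$$

The matrix tends to the identity in probability, so $\bar x_m-\bar x(y(X))\to0$ in probability.

We claim that, outside an event of vanishing probability, $y(X)\in A$ implies

$$\ell_X(\bar x_m)\le(V_m)_\xi(\bar x_m).$$

If $\beta=1$, admissibility and compactness show that all points $\bar x_m+z$ with $z\in\operatorname{supp}\xi$ are at distance more than 1 from $y(X)$. By (A), $\ell_X<V_m$ at these points, and averaging over $\xi$ proves the claim. If $\beta=2$, take a report attaining $G_m(\bar x_m)$. By (B) its payment is below $V_m$ at all these points, so even $G_m(\bar x_m)\le(V_m)_\xi(\bar x_m)$.

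In all remaining cases use $\ell_X(\bar x_m)\le G_m(\bar x_m)$. The points $\bar x_m$ stay in a fixed compact set. On it, $G_m\to G$ and $(V_m)_\xi\to V_\xi$ uniformly, the latter by weak-\* convergence and continuity of $\xi$. Since $y\in\partial A$ has probability zero, the limit of (6) gives (C3). □

The cone contains a pair whose shape is the same at every location.

**Lem. 3.** *The cone $\mathcal C$ contains a pair of one of the following forms:*

1. *$G(x)=\frac12x^\top Mx$ and $V=G-c$, with $M$ a nonzero positive semidefinite matrix and $c\ge0$;*
2. *$G(x)=e^{\langle\theta,x\rangle}$ and $V=(1-c)G$, with $\theta\ne0$ and $0\le c<1$.*

*Proof.* Let $\tilde T_t$ translate a pair by $t$ and then subtract the affine projection of $T_tG$ from both components. These maps are linear and continuous, and they commute. On $\mathcal B$ we have $J(T_tG)>0$, since otherwise (C2) would make $G$ affine. So

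$$(G,V)\mapsto\tilde T_t(G,V)/J(T_tG)$$

maps $\mathcal B$ continuously into itself.

By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Thus $\tilde T_t$ has an eigenvector in $\mathcal B$. The eigenvectors in $\mathcal B$ with that eigenvalue form a compact convex set, which the other normalized maps preserve. Repeating the argument gives a common fixed point for any finite set of translations. Compactness then gives one for all translations.

Its eigenvalue $J(T_tG)$ is positive, continuous and multiplicative in $t$, so it equals $e^{\langle\theta,t\rangle}$ for some $\theta$. The distributions $e^{-\langle\theta,x\rangle}D^2G$ and $e^{-\langle\theta,x\rangle}(G-V)$ are translation invariant, hence constant. So

$$D^2G=e^{\langle\theta,x\rangle}M,\qquad G-V=ce^{\langle\theta,x\rangle},$$

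with $M\succeq0$, $M\ne0$ and $c\ge0$.

If $\theta=0$, removing an affine function gives form 1. Otherwise, symmetry of third derivatives gives $M_{ij}\theta_k=M_{ik}\theta_j$, so $M$ is a positive multiple of $\theta\theta^\top$. After rescaling and removing an affine function, $G=e^{\langle\theta,x\rangle}$. Now (C1) reads $1\le(1-c)\cosh\langle\theta,u\rangle$, which forces $c<1$. □

**Lem. 4.** *There are a map $\phi$ from $\Omega_0$ to a Euclidean space and vectors $h_j$ such that*

$$\mathbb E_{P_0}|\phi|^2\le1,\qquad|h_j|\le a_j,\qquad f_j-P_0f_j=\langle h_j,\phi\rangle\ \text{ on }\Omega_0.$$

*Proof.* If all the tests are constant on $\Omega_0$, take $\phi=0$ and $h_j=0$. Otherwise it suffices to find a symmetric matrix $H$ with

$$\operatorname{tr}H=1,\qquad z^\top Hz\ge\|z\|^2\ \text{ for all }z, \tag{7}$$

since then $\phi=H^{1/2}g$ and $h_j=H^{-1/2}c_j$ work.

Take the pair from Lem. 3, with $\theta=0$ in form 1. We claim that

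$$\mathbb E\,V(Z)\le\int V\,d\xi \tag{8}$$

for every finitely supported mean-zero distribution $\xi$ on the open set $\{z:\|z-b\theta\|>1\}$. Since $V$ is continuous, it is enough to prove this for continuous mean-zero densities with compact support in that set.

Let $w$ be proportional to $e^{-\langle\theta,x\rangle}$ on $[-L,L]^n$, and let $A=[-L+\sqrt L,\,L-\sqrt L]^n$. The posterior of $x$ is the law of $y-\theta+Z$ conditioned on $[-L,L]^n$. Hence $\bar x(y)-y\to-\theta$ uniformly on $A$ as $L\to\infty$, and $(w,\xi,A)$ is admissible for large $L$. For both forms, uniformly on $A$,

$$\mathbb E[V(x)\mid y]-V_\xi(\bar x(y))=e^{\langle\theta,\bar x(y)\rangle}\big(\mathbb E\,V(Z)-V_\xi(0)+o(1)\big),$$

$$\mathbb E[e^{\langle\theta,x\rangle}\mid y]=e^{\langle\theta,\bar x(y)\rangle}\big(e^{|\theta|^2/2}+o(1)\big).$$

Off $A$, use $G(\bar x(y))\le\mathbb E[G(x)\mid y]$ and $G-V=ce^{\langle\theta,x\rangle}$. Then (C3) gives

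$$e^{-|\theta|^2/2}\big(\mathbb E\,V(Z)-V_\xi(0)\big)+o(1)\le c\,\frac{\mathbb E\big[\mathbb I[y\notin A]\,e^{\langle\theta,x\rangle}\big]}{\mathbb E\big[\mathbb I[y\in A]\,e^{\langle\theta,x\rangle}\big]}.$$

The ratio equals the odds that $x+Z\notin A$ when $x$ is uniform on $[-L,L]^n$. It tends to zero, which proves (8).

In form 1, take $\xi$ uniform on $\pm z$. This gives $\operatorname{tr}M\le z^\top Mz$ whenever $\|z\|>1$, so $H=M/\operatorname{tr}M$ satisfies (7).

In form 2, (8) says that

$$e^{|\theta|^2/2}\le\int e^{\langle\theta,z\rangle}\,d\xi(z).$$

If $n\ge2$, this fails for $\xi$ uniform on $\pm z$, where $z$ is a long vector orthogonal to $\theta$. So $n=1$. If $\|1\|\le1$, then $H=1$ satisfies (7). Otherwise $\xi$ may use any points with $|z-b\theta|\ge1$. Assuming $\theta>0$ by symmetry, each case gives a contradiction.

- If $b=0$, take $\xi$ uniform on $\pm1$. The integral is $\cosh\theta<e^{\theta^2/2}$.
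- If $b=1$ and $\theta\ge1$, take the point mass at 0. The integral is 1.
- If $b=1$ and $\theta<1$, put mass $(1\mp\theta)/2$ on $\theta\pm1$. The integral is
$$e^{\theta^2}(\cosh\theta-\theta\sinh\theta)\le e^{\theta^2}(1-\theta^2/2)<e^{\theta^2/2},$$
where the first inequality holds because $\cosh\theta-\theta\sinh\theta$ has derivative $-\theta\cosh\theta\le-\theta$. □

### Optimality of Kernel Scores

**Thm. 1.** *Let $\mathcal F$ be a test class, and let mechanisms be given for infinitely many sizes $m$. There is a normalized kernel $K$ such that*

$$\|f\|_K\le\beta\,\limsup_m\sqrt m\,\mathrm{err}_m(f)\qquad\text{for all }f\in\mathcal F,$$

*where $\beta=1$ for sample rules and $\beta=2$ for arbitrary mechanisms.*

*Proof.* Discard the tests with $N(f)=\infty$. For $\delta\in(0,1]$, consider the following constraints on a positive semidefinite matrix $\Gamma$ indexed by $\Omega\sqcup\mathcal F$ and on numbers $b_f$:

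$$\Gamma(f,\omega)=f(\omega)-b_f,\qquad\Gamma(f,f)\le(\beta N(f)+\delta)^2,\qquad\Gamma(\omega,\omega)\le1+\delta .$$

Restrict to a finite set $\Omega_0$ and finitely many tests. The solutions of the first two constraints form a convex set. By Lem. 4, for every $P_0$ with support $\Omega_0$, this set has a member with $\mathbb E_{P_0}\Gamma(\omega,\omega)\le1$.

Suppose no member satisfies the third constraint. A separating hyperplane gives a probability vector $P$ on $\Omega_0$ with $\mathbb E_P\Gamma(\omega,\omega)\ge1+\delta$ for all members. Diagonal entries are nonnegative, so mixing $P$ with a small amount of the uniform distribution contradicts Lem. 4.

Thus every finite subsystem is solvable for every $\delta$. Each unknown is confined to a compact interval, so Tychonoff's theorem gives a solution of the whole system with $\delta=0$. Realizing $\Gamma$ as a Gram matrix, we obtain Hilbert space vectors with

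$$\|\phi(\omega)\|\le1,\qquad\|h_f\|\le\beta N(f),\qquad f=b_f+\langle h_f,\phi\rangle .$$

It remains to check measurability. Project $\phi$ onto the closed span of the $h_f$, which preserves these properties. Each function $\langle h,\phi(\cdot)\rangle$ is now a uniform limit of linear combinations of tests and constants, and is therefore measurable. If $\mathcal F$ is countable, the span is separable. If $\mathcal F$ consists of continuous functions on a compact metric space, then each $\langle h,\phi(\cdot)\rangle$ is continuous. In that case $\phi$ takes values in the closed span of its values on a countable dense set. Either way $\phi$ is weakly measurable and separably valued, hence measurable. □

The theorem determines the optimal constant. Define

$$\gamma(\mathcal F)=\inf_K\sup_{f\in\mathcal F}\|f\|_K\in[0,\infty],$$

where $K$ ranges over normalized kernels. Let $\epsilon_m(\mathcal F)$ be the infimum of $\sup_{f\in\mathcal F}\mathrm{err}(f)$ over sample rules of size $m$. Let $\epsilon_m^*(\mathcal F)$ be the same infimum over all mechanisms of size $m$.

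**Cor. 1.** *For every test class,*

$$\lim_m\sqrt m\,\epsilon_m(\mathcal F)=\gamma(\mathcal F),\qquad\liminf_m\sqrt m\,\epsilon^*_m(\mathcal F)\ge\tfrac12\gamma(\mathcal F).$$

*In particular, some sequence of mechanisms has error $O(m^{-1/2})$ uniformly over $\mathcal F$ if and only if $\gamma(\mathcal F)<\infty$.*

*Proof.* Prop. 1 gives $\sqrt m\,\epsilon_m\le\gamma$ for every $m$. For the lower bounds, apply Thm. 1 to nearly optimal mechanisms along a subsequence attaining the limit inferior. □

The constant also has a meaning that does not involve payments. The argument is the familiar duality between incentives and detectable deviations (see Rahman 2012).

**Cor. 2.** *Let $\Omega$ and $\mathcal F$ be finite, and let $0<c<\gamma(\mathcal F)$. For all large $m$ there are a finitely supported prior over beliefs $P$ and a randomized report $Y\in\Omega^m$, depending only on $P$, such that:*

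1. *$\mathrm{MMD}[\mathcal F,\hat P_Y,P]\ge c/\sqrt m$ with probability one;*
2. *$(Y,\omega)$ has the same distribution as $(X,\omega)$, where $X\sim P^m$ and $\omega\sim P$ are drawn independently given $P$.*

*Proof.* Consider the compact set of vectors $(\delta_Y-P^m)\otimes P\in\mathbb R^{\Omega^m\times\Omega}$ with $\mathrm{MMD}[\mathcal F,\hat P_Y,P]\ge c/\sqrt m$. Suppose its convex hull misses the origin. Then some payment $S$ has negative inner product with all these vectors, so none of these reports is competitive. This gives $\epsilon_m\le c/\sqrt m$, contradicting Cor. 1 for large $m$. Hence a finite convex combination of the vectors vanishes. Its weights give the joint law of $(P,Y)$. □

If such an agent faces independent forecasting problems drawn from this prior, no audit of its reports and the outcomes can distinguish it from an honest sampler.

## Examples

We first show that incentives can be much more costly than estimation. We then show that kernel optimality does not extend to slower rates.

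### The Price of Incentives

Uncorrelated tests must share a fixed budget of accuracy.

**Cor. 3.** *Let $f_1,f_2,\dots$ be bounded tests that have mean zero and are orthonormal under some belief $P$. Every sequence of mechanisms satisfies*

$$\sum_jN(f_j)^{-2}\le\beta^2 .$$

*Conversely, if the tests take values in $\{-1,1\}$ and the numbers $a_j>0$ satisfy $\sum_ja_j^{-2}\le1$, then some kernel sample score has $\mathrm{err}(f_j)\le a_j/\sqrt m$ for all $j$ and $m$.*

*Proof.* Take $\phi$ and $h_{f_j}$ from the proof of Thm. 1, and put $v_j=\mathbb E_P[f_j\phi]$. Then $1=\langle h_{f_j},v_j\rangle\le\beta N(f_j)\|v_j\|$. Bessel's inequality gives $\sum_j\|v_j\|^2\le\mathbb E_P\|\phi\|^2\le1$, which proves the first claim. For the converse, apply Prop. 1 with $\phi=(f_j/a_j)_j$. □

**Marginals and parities.** On $\{-1,1\}^d$, the coordinates have $\gamma=\sqrt d$, and the nonconstant parities have $\gamma=\sqrt{2^d-1}$. By Hoeffding's inequality, the expected maximum errors of an honest sample are only $O(\sqrt{\log(2d)/m})$ and $O(\sqrt{d/m})$.

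**Network tests.** On $[0,1]^d$, consider $\cos(2\pi\langle k,\omega\rangle)/|k|$ for nonzero $k\in\mathbb Z^d$. These tests lie in a ball of the class that Barron (1993) used to analyze two-layer networks. Summing $p$th moments over $k$, for a fixed $p>d$, shows that an honest sample estimates all of them at rate $m^{-1/2}$. For $d\ge2$ the series $\sum_k|k|^{-2}$ diverges. By Cor. 3, no mechanism elicits them at that rate.

**Distribution functions.** Suppose $\mathbb I[\omega\le t]=b_t+\langle h_t,\phi(\omega)\rangle$ for rational $t\in[0,1]$, with bounded vectors. Choose strictly increasing $t_i$ along which $b_{t_i}$ converges and $h_{t_i}$ and $\phi(t_i)$ converge weakly. The two iterated limits of $\mathbb I[t_i\le t_j]$ would then agree, but they are 0 and 1. So $\gamma=\infty$, and no mechanism attains rate $m^{-1/2}$ in Kolmogorov distance.

### Slower Convergence

The next result uses the formula of Def. 3 with a function $K$ that is nearly positive semidefinite on every small set of points. Graphs of large girth are a known source of such gaps between local and global structure (Charikar, Makarychev, and Makarychev 2010).

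**Thm. 2.** *There are a countable space $\Omega$ and a countable class $\mathcal F$ of indicator functions such that, for every $m\ge2$:*

1. *the sample score of every bounded positive semidefinite kernel has $\sup_{f\in\mathcal F}\mathrm{err}(f)\ge\frac12$;*
2. *some sample rule has $\sup_{f\in\mathcal F}\mathrm{err}(f)\le16\lceil\log_2m\rceil/\sqrt m$.*

*Proof.* Lubotzky, Phillips, and Sarnak (1988) construct, for infinitely many $q\ge6$, finite connected $q$-regular graphs of arbitrarily large girth in which every adjacency eigenvalue other than $q$ has absolute value at most $2\sqrt{q-1}$. For each such $q$ choose one with girth greater than $q4^q$. Let $\Omega$ be their disjoint union, with graph distance $d$. Let $\mathcal F$ consist of the indicators of the neighborhoods $\mathcal N(z)=\{\omega:d(\omega,z)=1\}$.

*Part 1.* Choose a component with $q\ge24m$. Center the feature map under the uniform distribution on this component, which does not affect (1). Let $s^2$ be the mean of $\|\phi\|^2$.

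Draw a uniformly random directed edge $(z,z')$. Let $Y$ and $Y'$ consist of $m$ independent uniform draws from $\mathcal N(z)$ and $\mathcal N(z')$ respectively, and put $P=\frac12(\hat P_Y+\hat P_{Y'})$. The graph has no triangles, so $\hat P_Y(\mathcal N(z))=1$ and $P(\mathcal N(z))=\frac12$.

Each of the $2m$ points is uniformly distributed. Any two are distributed as the ends of a random walk of length two or three. By the eigenvalue bound, the expected inner product of their features is at most $4s^2/q$ in absolute value. Hence $\|\mu[\hat P_Y]-\mu[P]\|^2$ and $\|\mu[P]\|^2$ both have expectation at most $s^2(\frac1{2m}+\frac4q)$. The right side of (1) minus the left side therefore has expectation at least

$$s^2\Big[\frac1m-\Big(1+\frac1m\Big)\Big(\frac1{2m}+\frac4q\Big)\Big]\ge s^2\Big[\frac1{4m}-\frac6q\Big]\ge0 .$$

For some realization, $Y$ is competitive for $P$, and its error is $\frac12$.

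*Part 2.* Put $D=\lceil\log_2m\rceil$. Call a component *large* if $q\ge D$, and *small* otherwise. Large components have girth greater than $m^2D$.

Bernstein's inequality states that $|p'(0)|\le2D\max_{|\alpha|\le1/2}|p(\alpha)|$ for polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p'(0)$ is represented by a signed measure on $[-\frac12,\frac12]$ of total variation at most $2D$. Its normalized absolute value is a probability measure $\nu$ with

$$|p'(0)|\le2D\,\|p\|_{L^2(\nu)}. \tag{9}$$

Let $K_\alpha(\omega,\omega')=\alpha^{d(\omega,\omega')}$, with $\alpha^0=1$ and $\alpha^\infty=0$. On large components define $K=\int K_\alpha\,d\nu(\alpha)$. On a small component define $K(\omega,\omega')=|\mathcal N(\omega)\cap\mathcal N(\omega')|/q$. Set $K=0$ between components. Then $|K|\le1$ and $K(\omega,\omega)=1$. We use the sample score of $K$.

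For a signed measure $v$, write $K[v]=\sum_{\omega,\omega'}K(\omega,\omega')v(\omega)v(\omega')$. We claim that, for $v$ supported on the large components and $|\alpha|\le\frac12$,

$$K_\alpha[v]\ge-\tfrac3m\|v\|_1^2. \tag{10}$$

Given $m$ points, join each pair at distance at most $D$ by a shortest path. The union has at most $m^2D$ edges, so it is a forest. Let $d'$ be its distance function. The matrix $\alpha^{d'}$ is positive semidefinite, because it is the covariance of uniform signs propagated along the forest with correlation $\alpha$ on each edge. On the chosen points, $d'=d$ when $d\le D$, and $d'>D$ otherwise. So the entries of $\alpha^d$ and $\alpha^{d'}$ differ by at most $2^{-D}\le1/m$.

Now suppose $\|v\|_1=1$. Draw the $m$ points independently from $|v|$, and weight each by the sign of $v$. Taking the expectation of the resulting quadratic form gives

$$m+m(m-1)K_\alpha[v]\ge-(m-1),$$

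which implies (10).

Let $Y$ be competitive for $P$. Since $\hat S_K(Y,P)=\frac12K[P]-\frac12K[\hat P_Y-P]$, we have

$$K[\hat P_Y-P]\le(1-K[P])/m\le2/m .$$

Split $\hat P_Y-P=v+v'$ into its parts on large and small components. For $z$ in a large component put

$$\psi(\alpha)=\sum_\omega v(\omega)\alpha^{d(\omega,z)},$$

so that $|\psi|\le2$. Applying (10) to $v-\psi(\alpha)\delta_z$ gives $K_\alpha[v]\ge\psi(\alpha)^2-48/m$. Therefore

$$\|\psi\|_{L^2(\nu)}^2+K[v']\le50/m .$$

The term $K[v']$ is the sum of $v'(\mathcal N(z'))^2/q$ over the vertices $z'$ of small components. It is nonnegative, and the error on each of those neighborhoods is at most $\sqrt{50D/m}$.

For $z$ in a large component, let $p$ be the Taylor polynomial of $\psi$ of degree $D$. Then $p'(0)=v(\mathcal N(z))$, and $|p-\psi|\le1/m$ on $[-\frac12,\frac12]$. By (9),

$$|v(\mathcal N(z))|\le2D\big(\sqrt{50/m}+1/m\big)\le16D/\sqrt m .\qquad\square$$

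## Discussion

A center that wants worst-case accuracy of order $m^{-1/2}$ from competitive samples loses nothing asymptotically by using a kernel sample score. Its design problem reduces to choosing the kernel. For finitely many outcomes and tests, the constraints in the proof of Thm. 1 make that choice a semidefinite program.

The result has three limits. First, it concerns all reports that do as well as honesty, so an agent known to optimize exactly may be more accurate than our bounds. Second, it is worst-case over beliefs, so another rule may be better at a particular belief. Third, it is asymptotic. Our compactness argument does not say how large $m$ must be, and Thm. 2 shows that other rules can be far better than kernel scores at a fixed $m$ when the outcome space is large.

Two questions remain open. We do not know whether the factor of two for general interfaces can be removed. We also do not know how far the logarithm in Thm. 2 can be reduced, although Cor. 1 shows that it cannot be replaced by a constant.

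## References

Aiyer, S.; Mansour, Y.; Moran, S.; and Shao, H. 2026. A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.

Barron, A. R. 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39(3):930–945.

Charikar, M.; Makarychev, K.; and Makarychev, Y. 2010. Local global tradeoffs in metric embeddings. *SIAM Journal on Computing* 39(6):2487–2512.

Edmonds, A.; Nikolov, A.; and Ullman, J. 2020. The power of factorization mechanisms in local and central differential privacy. In *Proceedings of the 52nd ACM Symposium on Theory of Computing (STOC)*.

Ferro, C. A. T. 2014. Fair scores for ensemble forecasts. *Quarterly Journal of the Royal Meteorological Society* 140:1917–1923.

Frongillo, R.; Kimpara, D.; and Waggoner, B. 2022. Proper losses for discrete generative models. arXiv:2211.03761.

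Gneiting, T., and Raftery, A. E. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102(477):359–378.

Gretton, A.; Borgwardt, K. M.; Rasch, M.; Schölkopf, B.; and Smola, A. J. 2006. A kernel method for the two-sample-problem. In *Advances in Neural Information Processing Systems (NIPS)*, 513–520.

Hájek, J. 1972. Local asymptotic minimax and admissibility in estimation. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 175–194.

Krein, M. G., and Rutman, M. A. 1948. Linear operators leaving invariant a cone in a Banach space. *Uspekhi Matematicheskikh Nauk* 3(1):3–95.

Kwapień, S. 1972. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Mathematica* 44:583–595.

Lubotzky, A.; Phillips, R.; and Sarnak, P. 1988. Ramanujan graphs. *Combinatorica* 8(3):261–277.

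Rahman, D. 2012. But who will monitor the monitor? *American Economic Review* 102(6):2767–2797.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66(336):783–801.

Selten, R. 1998. Axiomatic characterization of the quadratic scoring rule. *Experimental Economics* 1:43–61.

Steinwart, I., and Ziegel, J. F. 2021. Strictly proper kernel scores and characteristic kernels on compact spaces. *Applied and Computational Harmonic Analysis* 51:510–542.

Waghmare, K., and Ziegel, J. 2025. Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.

Wei, J.; Fu, Z.; Liu, Y.; Li, X.; Yang, Z.; and Wang, Z. 2021. Sample elicitation. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics (AISTATS)*.

Zawadzki, E., and Lahaie, S. 2015. Nonparametric scoring rules. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence (AAAI)*.
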